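\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\Rm}{\mathcal{R}^m_n}
\newcommand{\Rv}{\mathcal{R}^v_n}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\large\bf Minimax Variance Forecasting in Nonparametric Autoregression}
\vspace{2pt}
\centerline{\large\bf of Infinite Order with Unknown Mean}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
We determine the cost of an unknown mean function for forecasting the conditional variance of a time series whose covariate is its own infinite past. The errors are Gaussian. The mean and the variance are bounded, the variance is bounded away from zero, and the two are Lipschitz in lag $j$ with known constants $a_j$ and $b_j$ that satisfy a contraction condition. If $a_j\asymp e^{-\lambda j}$ and $b_j\asymp e^{-\mu j}$, the minimax risk is $\exp(-\sqrt{\chi\log n})$ up to powers of $\log n$, with an explicit constant $\chi$. The unknown mean leaves $\chi$ unchanged if and only if $\mu\le(3+\sqrt5)\lambda$, whereas the usual bound for squared residuals requires $\mu\le4\lambda$. A multiscale correction of the residual-based estimator attains the rate. If $a_j\asymp j^{-r}$ and $b_j\asymp j^{-s}$ with $r,s>1$, and the contraction holds for a sufficiently high moment, the minimax risk has exact order $(\log n)^{-s}+(\log n)^{-2r}$.
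\end{quotation}

\section{Introduction}
One of the most natural functional covariates is the past of a time series. Treating the whole past as a single covariate avoids the choice of an autoregressive order, and a semi-metric can express the belief that remote observations matter less than recent ones. Kernel methods for covariates in semi-metric spaces are developed in \citet{ferraty06}. For regression on infinitely many lags, \citet{linton09} proved consistency and \citet{hong20} derived rates and limit laws for a kernel estimator.

We consider the model
\begin{equation}\label{model}
Y_t=m(X_t)+\sqrt{v(X_t)}\,\epsilon_t,\qquad X_t=(Y_{t-1},Y_{t-2},\ldots),
\end{equation}
where $v$ is of interest and $m$ is a nuisance parameter. Our starting point is \citet{lian08}, who studied variance estimation for mixing functional data and allowed $m$ and $v$ to be smooth in two different semi-metrics. His bound for the kernel smoother of squared residuals is the rate for a known mean plus the squared error of the mean estimator. This raises the question whether the second term is a true cost of not knowing the mean. Model (\ref{model}) is a natural place to ask it, because the two semi-metrics then describe the memories of the mean and of the variance, which need not be alike.

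For finite-dimensional covariates the question has a long history. Residual-based estimators were analysed by \citet{hall89} and \citet{fan98}, and volatility in first order autoregression by \citet{hardle97}. For a rough mean, \citet{wang08} showed that differences do better than residuals on a grid. \citet{shen20} found the minimax rate for a univariate random design, and \citet{aronow26} and \citet{dobriban26} contain recent progress on constant variances in higher dimensions. For infinite-dimensional covariates, lower bounds for the mean are given in \citet{mas12} and \citet{meister16}. \citet{liu26} obtained sharp rates for Lipschitz regression under known product designs on a Hilbert space, building on \citet{adcock24}. These minimax results concern independent observations. In (\ref{model}) every response becomes part of all later covariates, so that the design is dependent, unknown, and generated by the functions we want to learn. To our knowledge, minimax rates for this model have not been obtained before.

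In Section 2 we construct a corrected residual-based estimator and state the minimax rates for geometric and for polynomial memory. With geometric memory, the variance can be forecast with an error far smaller than the square of the best possible error for the mean, and we find the exact point at which the mean starts to matter. With polynomial memory, the squared error of the mean is the true cost, but the rates are faster than small ball bounds suggest. Section 3 compares the rates numerically. All proofs are in the appendix.

\section{Nonparametric Variance Forecasting with Infinite Memory}
Throughout, the $\epsilon_t$ are independent $N(0,1)$ variables. Given known nonnegative sequences $a$ and $b$, let
\[
d_m(x,x')=\sum_{j\ge1}a_j|x_j-x_j'|,\qquad d_v(x,x')=\sum_{j\ge1}b_j|x_j-x_j'|
\]
on the space of sequences with $\sum_j(a_j+b_j)|x_j|<\infty$, and let
\begin{eqnarray*}
\mathcal M&=&\{m:\ |m|\le1,\ |m(x)-m(x')|\le d_m(x,x')\},\\
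\mathcal V&=&\{v:\ 1\le v\le2,\ |v(x)-v(x')|\le d_v(x,x')\}.
\end{eqnarray*}
For a value of $q\ge2$ specified in each theorem, we impose the contraction condition
\begin{equation}\label{contr}
\kappa:=\sum_{j\ge1}\kappa_j<1,\qquad \kappa_j=a_j+\|\epsilon_0\|_q\,b_j,
\end{equation}
where $\|\cdot\|_q$ is the $L^q$ norm. For $q=2$ it reads $\sum_j(a_j+b_j)<1$. Under (\ref{contr}), equation (\ref{model}) has a stationary solution in which $Y_t$ is a function of $\epsilon_t,\epsilon_{t-1},\ldots$ \citep{doukhan08}. We observe $Y_1,\ldots,Y_n$ from this solution. The minimax forecast risks are
\[
\Rv=\inf_{\tilde v}\sup_{\mathcal M\times\mathcal V}E|\tilde v-v(X_{n+1})|,\qquad
\Rm=\inf_{\tilde m}\sup_{\mathcal M\times\mathcal V}E|\tilde m-m(X_{n+1})|,
\]
where $\tilde v$ and $\tilde m$ range over all functions of the observations.

We first describe the forecast used for geometric memory. It depends on a number of lags $k$ and a target accuracy $\delta$, both specified in the appendix. A vector $u\in\mathbb R^k$ is identified with the sequence $(u,0,0,\ldots)$, and $x=(Y_n,\ldots,Y_{n-k+1})$. At well separated times we record a response $Y$, its $k$ most recent lags $U$, and the next $k$ lags $U'$. These records are divided into four groups $S_1,\ldots,S_4$ of size $n_0$. Local averages of the responses in $S_1$ give a pilot $\hat m\in\mathcal M$. Local averages of the squared residuals $R^2=(Y-\hat m(U))^2$ in $S_2$ give a pilot $\hat v\in\mathcal V$, which is a version of the estimator of \citet{lian08}. Both pilots depend on $k$ coordinates.

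Let $K_A$ and $W_\tau$ be the uniform densities on boxes in $\mathbb R^k$, centred at $0$ and at $x$ respectively, whose half-widths in coordinate $j$ are
\[
\min(1,A/a_j)\qquad\mbox{and}\qquad\min\{1,\max(\delta/b_j,\tau/a_j)\}.
\]
Let $G=\{u\in\mathbb R^k:\sum_ju_j^2\le C_1^2k\}$ for a large constant $C_1$. Write $\hat p(U|U')$ for the conditional density of $U$ given $U'$ in the model $(\hat m,\hat v)$, and define
\begin{eqnarray*}
\omega&=&1\{U\in2G,\ U'\in G\}/\hat p(U|U'),\\
H(u,u')&=&2W_\tau(u)K_A(u-u')-\int W_\tau(z)K_A(z-u)K_A(z-u')\,dz,\\
\hat J(A,\tau)&=&\frac1{n_0}\sum_{i\in S_3}\omega_iW_\tau(U_i)\{R_i^2-\hat v(U_i)\}
-\frac1{n_0^2}\sum_{i\in S_3}\sum_{l\in S_4}\omega_i\omega_lH(U_i,U_l)R_iR_l .
\end{eqnarray*}
Put $A_i=2^i\sqrt\delta$ and let $I$ be the first index with $A_I>1$. Put $\tau_i=2^{-i}\sqrt\delta$ for $i<I$ and $\tau_I=0$. The corrected forecast is
\begin{equation}\label{est}
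\tilde v=\hat v(x)+\hat J(A_0,\tau_0)+\sum_{i=0}^{I-1}\{\hat J(A_i,\tau_{i+1})-\hat J(A_i,\tau_i)\},
\end{equation}
truncated to $[1,2]$. Each $\hat J$ is a second order statistic in the spirit of \citet{robins08}. The sum pairs a fine resolution for the mean with a coarse one for the variance, and conversely, as in the sparse grids of \citet{smolyak63}.

\begin{theorem}\label{thm:geo}
Suppose that $a_j\asymp e^{-\lambda j}$ and $b_j\asymp e^{-\mu j}$ with $\lambda,\mu>0$, and that (\ref{contr}) holds with $q=2$. Then
\[
\log\Rv=-\sqrt{\chi\log n}+O(\log\log n),\qquad
\log\Rm=-\sqrt{2\lambda\log n}+O(\log\log n),
\]
where
\[
\chi=\begin{cases}
2\mu,&\mu\le(3+\sqrt5)\lambda,\\[4pt]
\dfrac{16\lambda\mu(\mu-\lambda)}{\mu^2+2\lambda\mu-4\lambda^2},&\mu>(3+\sqrt5)\lambda .
\end{cases}
\]
The rate for the variance is attained by $\hat v(x)$ if $\mu\le4\lambda$, and by (\ref{est}) if $\mu>4\lambda$. If $m$ is known to be zero, the formula for $\Rv$ holds with $2\mu$ in place of $\chi$.
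\end{theorem}

\begin{remark}\label{rem:res}
A bound of the form ``rate for a known mean plus squared error of the mean'' can give at best the constant $\min(2\mu,8\lambda)$. This is smaller than $\chi$ whenever $\mu>4\lambda$, and such a bound then exceeds the minimax risk by more than any power of $\log n$. For $4\lambda<\mu\le(3+\sqrt5)\lambda$, the bound is dominated by the mean although the mean has no effect on $\chi$.
\end{remark}

\begin{remark}
The threshold arises because the resolutions needed for $m$ and for $v$ are not nested. For an error $\delta$, lag $j$ must be resolved to within $\delta/b_j$ for the variance and to within $\sqrt\delta/a_j$ for the mean. When $\mu>2\lambda$, the first is finer at recent lags and the second is finer at remote lags. Unresolved oscillations of the mean of size $\sqrt\delta$ can imitate a change in the variance only at the coarser of the two resolutions in each lag. The lower bound uses such changes, and the differences in (\ref{est}) recover the finer ones.
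\end{remark}

For polynomial memory no correction is needed, but we replace local averaging by selection from a suitable finite family.

\begin{theorem}\label{thm:poly}
Suppose that $a_j\asymp j^{-r}$ and $b_j\asymp j^{-s}$ with $r,s>1$. Let $\nu=\min(r,s,5/4)$ and suppose that (\ref{contr}) holds with $q=4\max(r,s)/(\nu-1)$. Then
\[
\Rv\asymp(\log n)^{-s}+(\log n)^{-2r},\qquad \Rm\asymp(\log n)^{-r}.
\]
The rate for the variance is attained by least squares on squared residuals. The lower bounds need (\ref{contr}) only with $q=2$.
\end{theorem}

\begin{remark}
Any $k$ lags have a joint density at most one, so a $d_m$-ball of radius $h$ has probability at most $(2h)^k/(k!\,a_1\cdots a_k)$. With $k=\lceil\log n\rceil$, this is below $1/n$ unless $h\ge c(\log n)^{1-r}$. The same holds for $d_v$ with $s$ in place of $r$. The small ball bound of \citet{lian08}, applied formally, is therefore no better than $(\log n)^{1-s}+(\log n)^{2-2r}$. It involves the sums of the coefficients beyond lag $\log n$, while the minimax risk involves only the coefficients at that lag. \citet{liu26} found a gain of this size for the mean under known product designs.
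\end{remark}

The theorems also give the rate for the innovation variance of a homoscedastic series.

\begin{corollary}\label{cor}
Let $b=0$, so that $v$ is an unknown constant, and let $\sum_ja_j<1$. If $a_j\asymp e^{-\lambda j}$, then $\log\Rv\sim-4\sqrt{\lambda\log n}$. If $a_j\asymp j^{-r}$ with $r>1$, then $\Rv\asymp(\log n)^{-2r}$.
\end{corollary}

\section{Numerical Comparison}
Table \ref{tab} evaluates the constants in Theorem \ref{thm:geo} and Remark \ref{rem:res}; no simulation is involved. A larger entry means a faster rate. Once $\mu$ exceeds $4\lambda$, the residual-based bound gains nothing from a shorter memory in the variance. The minimax constant keeps increasing, and tends to twice the residual-based one.

\begin{table}[h]
\centering
\caption{The constant $c/\lambda$ in the rate $\exp(-\sqrt{c\log n})$.}\label{tab}
\vspace{4pt}
\begin{tabular}{lcccccc}\hline
$\mu/\lambda$ & 2 & 4 & 5 & 6 & 10 & 50\\ \hline
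mean known to be zero & 4 & 8 & 10 & 12 & 20 & 100\\
mean unknown, minimax & 4 & 8 & 10 & 10.91 & 12.41 & 15.10\\
residual-based bound & 4 & 8 & 8 & 8 & 8 & 8\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For contractive autoregressions of infinite order with Gaussian errors, we have found the minimax rates for forecasting the conditional mean and variance. They are exact up to constants for polynomial memory, and up to powers of $\log n$ for geometric memory. At these levels of precision the unknown mean costs nothing exactly when $s\le2r$ and $\mu\le(3+\sqrt5)\lambda$, respectively. Our upper bounds use the sequences $a$ and $b$ and the error law, and the estimator in Theorem \ref{thm:poly} is not computationally practical. We have not addressed adaptation to unknown memory or to an unknown error law.

\section*{Appendix}
The constants $c,C>0$ may change from line to line but do not depend on $n$, $m$ or $v$, and $n$ is assumed large. Let $\varphi(y;m,v)$ be the $N(m,v)$ density. For means in $[-1,1]$ and variances in $[1,2]$,
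\begin{eqnarray}
&&ce^{-y^2}\le\varphi(y;m,v)\le\min(1,Ce^{-|y|}),\label{dens}\\
&&|\log\varphi(y;m,v)-\log\varphi(y;m',v')|\le C(1+y^2)(|m-m'|+|v-v'|).\label{loglip}
\end{eqnarray}
By (\ref{loglip}), the total variation distance between the two laws is at most $C(|m-m'|+|v-v'|)$. Note also that $|Y_t|\le1+\sqrt2|\epsilon_t|$. We begin by removing the dependence between distant blocks.

\begin{lemma}\label{lem:couple}
Let $Y$ and $Y'$ obey (\ref{model}) for $t\ge1$, starting from pasts that are independent of the later errors and satisfy $E|Y_t|,E|Y_t'|\le3$ for $t\le0$. Let $T(h)=\sum_{j>h}\kappa_j$, and let $h,g$ be positive integers with $g\ge2h^2$. The expected total variation distance between the conditional laws of $(Y_{g+1},\ldots,Y_{g+\ell})$ and $(Y'_{g+1},\ldots,Y'_{g+\ell})$, given the pasts, is at most $C\ell\{\kappa^h+T(h)\}$.
\end{lemma}
\textbf{Proof:}
Use the same errors up to time $g$. Then $\Delta_t=E|Y_t-Y'_t|$ satisfies $\Delta_t\le6$, and $\Delta_t\le\sum_j\kappa_j\Delta_{t-j}$ for $1\le t\le g$. Induction on $i$ gives $\Delta_t\le6\kappa^i+6T(h)/(1-\kappa)$ for $ih<t\le g$. This applies with $i=h$ when $g-h<t\le g$. After time $g$, couple the transitions maximally. The probability that the first disagreement after $g$ occurs at time $t$ is at most $C\sum_{j\ge t-g}\kappa_j\Delta_{t-j}\le C\{\kappa^h+T(h)\}$. $\Box$

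\medskip
Put $N=2h^2+\ell$. Consider the series started from zero and indexed by lag: $Z_j=0$ for $j>N$, and
\begin{equation}\label{block}
Z_j=m(Z_{>j})+\sqrt{v(Z_{>j})}\,\epsilon_j,\qquad j=N,N-1,\ldots,0,
\end{equation}
where $Z_{>j}=(Z_{j+1},Z_{j+2},\ldots)$. Write $Y=Z_0$ and $Z=Z_{>0}$.

Take $4n_0+1$ consecutive segments of the stationary series, each of length $N+1$ and the last ending at time $n+1$, and keep the last $\ell+1$ values of each. Apply Lemma \ref{lem:couple} to one segment at a time. The joint law of these blocks is then within total variation distance $Cn_0\ell\{\kappa^h+T(h)\}$ of the law of independent copies of $(Z_\ell,\ldots,Z_0)$. Truncating $X_{n+1}$ after lag $\ell$ changes the targets by $O(T(\ell))$ in expectation.

For Theorem \ref{thm:geo} we take $h=\ell=\lceil\log^2n\rceil$ and $n_0\asymp n/\log^4n$. For Theorem \ref{thm:poly} we take $h=\lfloor n^{1/4}\rfloor$ and $\ell=n_0=\lceil n^{c_1}\rceil$ with $c_1>0$ small. In both cases the two errors are $O(n^{-c})$. Since our forecasts are bounded, it suffices to prove the upper bounds for independent copies of $(Y,Z)$, using only the first $\ell$ lags. The last copy supplies the point of prediction.

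\subsection*{Upper bounds in Theorem \ref{thm:geo}}
Set
\[
\eta=(\log n)e^{-\sqrt{2\lambda\log n}},\qquad \delta=(\log n)e^{-\sqrt{\chi\log n}},\qquad L=\log(1/\delta).
\]
Let $k=\lceil C_2\sqrt{\log n}\,\rceil$, with $C_2$ so large that $e^{-k}+e^{-\lambda k}+e^{-\mu k}\le(\eta\delta)^3$. In this subsection, $\lesssim$ and $\tilde O$ hide powers of $\log n$. A quantity is called negligible if it is $O(e^{-Ck})$ for every $C$.

We have $U=(Z_1,\ldots,Z_k)$ and $U'=(Z_{k+1},\ldots,Z_{2k})$. Choose $C_1\ge2$ so that each lies in $G$ with probability at least $1-e^{-k}$. By (\ref{dens}), the conditional density $p(u|Z_{>k})$ of $U$ is at most $1$, and it is at least $e^{-Ck}$ on $5G$. The same holds for $\hat p$. With probability $1-O(1/n)$, all entries of all copies of $Z$ are at most $\log n$ in absolute value. On this event, dropping the lags beyond $k$ changes $m$ and $v$ by $\tilde O((\eta\delta)^3)$.

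Define
\[
N_m(A)=\prod_{j\le k}\max(1,a_j/A),\qquad N_v(\tau)=\prod_{j\le k}\max\{1,\min(b_j/\delta,a_j/\tau)\},
\]
with $a_j/0=\infty$. Then $\|K_A\|_\infty\le N_m(A)$ and $\|W_\tau\|_\infty\le N_v(\tau)\le N_v(0)$. Comparing sums with integrals gives, for $y\ge0$,
\begin{equation}\label{count}
\log N_m(e^{-y})\le\frac{y^2}{2\lambda}+O(k),\qquad \log N_v(0)\le\frac{L^2}{2\mu}+O(k).
\end{equation}
When $\mu>4\lambda$ and $0\le y\le L/2$, we also have
\begin{equation}\label{area}
\int_0^\infty\{\min(L-\mu t,\ L-y-\lambda t)\}_+\,dt=\frac{L^2}{2\mu}-\frac{y^2}{2(\mu-\lambda)} .
\end{equation}
For $\mu>4\lambda$, define $\chi_*$ by
\begin{equation}\label{chistar}
\frac2{\chi_*}=\frac1{8\lambda}+\frac1{2\mu}-\frac1{8(\mu-\lambda)} .
\end{equation}
This is the fraction in the theorem, and $8\lambda<\chi_*<16\lambda$. Moreover, $\chi_*\ge2\mu$ if and only if $\mu^2-6\lambda\mu+4\lambda^2\le0$, that is, $\mu\le(3+\sqrt5)\lambda$. Thus $\chi=\min(2\mu,\chi_*)$ when $\mu>4\lambda$, and $\chi\le2\mu$ always. By (\ref{count}) and the factors $\log n$ in $\eta$ and $\delta$, both $N_m(\eta)/n_0$ and $N_v(0)/n_0$ are negligible.

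\begin{lemma}\label{lem:pilot}
There are pilots $\hat m\in\mathcal M$ and $\hat v\in\mathcal V$, depending on $k$ coordinates and computed from $S_1$ and $S_2$, such that with probability $1-O(1/n)$,
\[
\sup_{4G}|\hat m-m|\lesssim\eta,\qquad \sup_{3G}|\hat v-v|\lesssim\delta+\eta^2 .
\]
\end{lemma}
\textbf{Proof:}
Partition $\mathbb R^k$ into boxes with sides $\min(1,\eta/a_j)$, and keep those that meet $4G$. They lie in $5G$, so each has probability at least $e^{-Ck}/N_m(\eta)$. Hence there are at most $n$ of them, and the reciprocal of each expected count is negligible. Let $u_B$ be the centre of the box $B$ and $\bar Y_B$ the average response in it. The oscillation of $m$ on $B$ is at most $k\eta$. Binomial and Gaussian tail bounds therefore give $\max_B|\bar Y_B-m(u_B)|\lesssim\eta$ with probability $1-O(1/n)$.

Let $\hat m(u)=\min_B\{\bar Y_B+d_m(u,u_B)\}$, truncated to $[-1,1]$. Then $\hat m\in\mathcal M$. Every term in the minimum is at least $m(u)-\tilde O(\eta)$, and the term with $u\in B$ is at most $m(u)+\tilde O(\eta)$. This proves the first bound.

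For $\hat v$, repeat the construction on $S_2$ with the responses $R^2$, the semi-metric $d_v$, the boxes with sides $\min(1,\delta/b_j)$ that meet $3G$, and truncation to $[1,2]$. Given $S_1$ and the covariates, these responses are uniformly subexponential with means $v(Z)+\{m(Z)-\hat m(U)\}^2$. The boxes lie in $4G$, so the second term is $\tilde O(\eta^2)$. Bernstein's inequality completes the proof. $\Box$

\medskip\noindent
\textbf{Proof of the upper bounds in Theorem \ref{thm:geo}:}
Since $P(x\notin G)\le e^{-k}$, Lemma \ref{lem:pilot} gives the bound for $\Rm$. It gives the bound for $\Rv$ when $\mu\le4\lambda$, because then $\eta^2\lesssim\delta$. If $m=0$ is known, the same proof applies with $\hat m=0$ and with $2\mu$ in place of $\chi$.

Now let $\mu>4\lambda$. Then $8\lambda<\chi<16\lambda$, and hence
\begin{equation}\label{order}
\eta^3\lesssim\delta\lesssim\eta^2 .
\end{equation}
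Condition on $x\in G$ and on pilots for which the bounds of Lemma \ref{lem:pilot} hold. On $\mathbb R^k$, put
\[
e=m-\hat m,\qquad B_A=(e-K_A*e)^2,\qquad J(A,\tau)=\int W_\tau\,(v-\hat v+B_A).
\]
Expanding the square gives
\begin{equation}\label{Jexp}
J(A,\tau)=\int W_\tau\,(v-\hat v+e^2)-\iint H(u,u')e(u)e(u')\,du\,du' .
\end{equation}

\emph{Approximation.} The function $e$ is $2$-Lipschitz for $d_m$. So $e-K_A*e$ is $4$-Lipschitz and bounded by $2kA$. Therefore $B_A\le4k^2A^2$, and $B_A$ is $16kA$-Lipschitz. For $\tau'<\tau$, the half-widths of $W_\tau$ and $W_{\tau'}$ differ by at most $\tau/a_j$ in coordinate $j$. Coupling the two uniform laws by coordinatewise scaling gives
\[
\Big|\int(W_{\tau'}-W_\tau)B_A\Big|\le16k^2A\tau .
\]
Now $A_0^2=A_i\tau_i=\delta$ for $i<I$, and $I=O(k)$. If each $\hat J$ in (\ref{est}) is replaced by $J$, the terms in $v-\hat v$ telescope, and we obtain
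\[
\hat v(x)+\int W_0\,(v-\hat v)+\tilde O(\delta)=v(x)+\tilde O(\delta).
\]
The last step holds because $v-\hat v$ is $2$-Lipschitz for $d_v$. It remains to show that $E|\hat J-J|\lesssim\delta$ for each pair $(A,\tau)$ in (\ref{est}).

\emph{Bias.} The function $W_\tau$ is supported in $2G$, and $H$ in $2G\times2G$. From the definition of $H$,
\begin{equation}\label{Hbounds}
\iint|H|\le3,\qquad \int|H|\,du\le3\|W_\tau\|_\infty,\qquad \int|H|\,du'\le3\|W_\tau\|_\infty,
\end{equation}
and $\|H\|_\infty\le3\|W_\tau\|_\infty\|K_A\|_\infty$. If $u\in2G$ and $U'\in G$, every window of $k$ consecutive entries of $(u,U')$ lies in $3G$. Suppose also that the entries of $Z_{>k}$ are bounded by $\log n$. Applying Lemma \ref{lem:pilot} and (\ref{loglip}) to each of the $k$ transition densities then gives
\[
p(u|Z_{>k})/\hat p(u|U')=1+\tilde O(\eta).
\]
For $u\in2G$ this ratio is always at most $e^{Ck}$, so the event that some entry exceeds $\log n$ makes a negligible contribution. Recall that $P(U'\notin G)\le\eta^3$, and that $|e|\lesssim\eta$ and $|v-\hat v|\lesssim\eta^2$ on $2G$. For integrable $F$ supported in $2G$ it follows that
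\begin{eqnarray*}
E\{\omega F(U)R\}&=&\int F\,\{e+\tilde O(\eta^2)\},\\
E[\omega F(U)\{R^2-\hat v(U)\}]&=&\int F\,\{v-\hat v+e^2+\tilde O(\eta^3)\},
\end{eqnarray*}
where the remainders are uniform on $2G$ and do not depend on $F$. By (\ref{order})--(\ref{Hbounds}) and the independence of $S_3$ and $S_4$, we get $|E\hat J-J|\lesssim\eta^3\lesssim\delta$.

\emph{Variance.} We have $\omega\le e^{Ck}$, the density of $U$ is at most $1$, and $E(R^4|Z)\le C$. In the Hoeffding decomposition of the double sum, the linear parts have variance at most $e^{Ck}\|W_\tau\|_\infty/n_0$ by (\ref{Hbounds}). The same bound holds for the single sum. The degenerate part has variance at most $e^{Ck}\iint H^2/n_0^2$. Hence
\[
Var(\hat J)\le e^{Ck}\Big\{\frac{N_v(0)}{n_0}+\frac{N_m(A)N_v(\tau)}{n_0^2}\Big\}.
\]
The first term is negligible. For the second, write $A=e^{-y}$, where $0\le y\le L/2$. Each pair in (\ref{est}) has either $\tau\ge\delta/(2A)$, or $\tau=0$ and $y\le\log2$. In both cases (\ref{count})--(\ref{chistar}) give
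\[
\log\{N_m(A)N_v(\tau)\}\le\frac{L^2}{2\mu}+\frac{y^2}2\Big(\frac1\lambda-\frac1{\mu-\lambda}\Big)+O(k)\le\frac{2L^2}{\chi_*}+O(k).
\]
Since $L\le\sqrt{\chi_*\log n}-\log\log n$, the second term is negligible too. $\Box$

\subsection*{Upper bounds in Theorem \ref{thm:poly}}
We construct one finite family of functions that approximates well under every design the model can generate. Let $\gamma$ be the standard Gaussian measure on a finite-dimensional space. For $\rho>1$ and an integer $k\ge2$, put
\[
w_j=(j/k)^{2\rho}\ \ (j\le k),\qquad w_j=(j/k)^{1/2}\ \ (j>k),\qquad \Gamma(F)=\sum_jw_j(\partial_jF)^2 .
\]
The weighted Hermite truncation in the next proof follows \citet{adcock24} and \citet{liu26}.

\begin{lemma}\label{lem:entropy}
Let $d\ge2$ and $C_0>0$. Let $p$ be a positive, locally Lipschitz density with respect to $\gamma$ such that
\begin{equation}\label{score}
E_p\{\Gamma(\log p)-C_0k\}_+\le C_0k^{1-d\rho}.
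\end{equation}
Let $\mathcal F$ be a family of locally Lipschitz functions with $|F|\le2$ and
\begin{equation}\label{deriv}
\|\partial_jF\|_{L^d(p)}\le C_0j^{-\rho}\ \ (j\le k),\qquad \|\partial_jF\|_{L^d(p)}\le C_0k^{1-\rho}/j\ \ (j>k).
\end{equation}
Then $\mathcal F$ can be split into at most $\exp(e^{Ck})$ sets of $L^d(p)$-diameter at most $k^{-\rho}$, where $C$ depends only on $\rho$, $d$ and $C_0$.
\end{lemma}
\textbf{Proof:}
Let $\mathcal E$ be the span of the product Hermite polynomials whose degrees $(l_j)$ satisfy $\sum_jw_jl_j\le Mk$, where $M$ is a constant. Then
\[
\dim\mathcal E\le e^{Mk}\prod_j(1-e^{-w_j})^{-1}\le e^{(M+C)k},
\]
because $\sum_{j\le k}\log(k/j)\le k$ and $\sum_{j>k}e^{-\sqrt{j/k}}\le2k$. The form $E_\gamma\Gamma$ is diagonal in the Hermite basis, with eigenvalues $\sum_jw_jl_j$. So the squared $L^2(\gamma)$ distance from a function $g$ to $\mathcal E$ is at most $E_\gamma\Gamma(g)/(Mk)$.

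By (\ref{deriv}) and Minkowski's inequality, $\|\Gamma(F)\|_{L^{d/2}(p)}\le Ck^{1-2\rho}$. Consider a subfamily of diameter at most $A$, where $A\ge k^{-\rho}$, and fix a member $F_0$. For each member $F$, let $u=F-F_0$ and $g=\mathrm{sgn}(u)|u|^{d/2}\sqrt p$. Then $E_\gamma g^2\le A^d$. By H\"older's inequality and (\ref{score}),
\[
E_\gamma\Gamma(g)\le\frac{d^2}2E_p\{|u|^{d-2}\Gamma(u)\}+\frac12E_p\{|u|^d\Gamma(\log p)\}\le CkA^d .
\]
Choose $M$ large and cover the ball of radius $A^{d/2}$ in $\mathcal E$. This splits the functions $g$ into at most $C^{\dim\mathcal E}$ sets of diameter at most $2^{-d}A^{d/2}$. Since
\[
|u-u'|^{d/2}\le2^{d/2}\,\big|\mathrm{sgn}(u)|u|^{d/2}-\mathrm{sgn}(u')|u'|^{d/2}\big|,
\]
the corresponding sets of functions $F$ have diameter at most $A/2$. Start from $A=4$ and repeat $O(\log k)$ times. $\Box$

\begin{lemma}\label{lem:net}
Assume the conditions of Theorem \ref{thm:poly} and let $2\le k\le N$. Let $(\mathcal F,\rho)$ be $(\mathcal M,r)$ or $(\mathcal V,s)$. There is a subset $\mathcal G$ of $\mathcal F$ with $\log|\mathcal G|\le e^{Ck}$ such that, for every $f\in\mathcal F$ and for $Z$ generated by (\ref{block}) from any $(m,v)\in\mathcal M\times\mathcal V$,
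\[
\min_{f'\in\mathcal G}\|f(Z)-f'(Z)\|_4\le Ck^{-\rho}.
\]
\end{lemma}
\textbf{Proof:}
Let $\psi$ be the sum of the $l$-fold convolution powers of $(\kappa_j)$ over $l\ge0$. We have $\kappa_j\le Cj^{-\nu}$. If $l$ lags add up to $j$, one of them is at least $j/l$, so the $l$-th power is at most $Cl(j/l)^{-\nu}\kappa^{l-1}$ at $j$. Hence $\psi_j\le C(1+j)^{-\nu}$. By (\ref{block}), $|\partial Z_j/\partial\epsilon_j|\le\sqrt2$, and for $i<j$ we have almost everywhere
\[
|\partial Z_i/\partial\epsilon_j|\le\sum_l(a_l+b_l|\epsilon_i|)\,|\partial Z_{i+l}/\partial\epsilon_j| .
\]
As $\epsilon_i$ is independent of the derivatives on the right, this gives
\begin{equation}\label{renew}
\|\partial Z_i/\partial\epsilon_j\|_q\le\sqrt2\,\psi_{j-i}.
\end{equation}

\emph{Step 1: finitely many designs.} Regard $m(Z_{>i})$ and $v(Z_{>i})$ as functions of $(\epsilon_{i+1},\ldots,\epsilon_N)$. By (\ref{renew}), their derivatives in $\epsilon_{i+j}$ have $L^q$ norm at most $Cj^{-\nu}$. Apply Lemma \ref{lem:entropy} with $p=1$, $d=q$ and exponent $\nu$ to each of these families with $i\le e^k$, and intersect the partitions. This splits $\mathcal M\times\mathcal V$ into at most $\exp(e^{Ck})$ classes with the following property. If $\theta=(m,v)$ and $\theta'=(m',v')$ are in the same class, and generate $Z$ and $Z'$ from the same errors, then for $i\le e^k$
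\begin{equation}\label{close}
\|m(Z_{>i})-m'(Z'_{>i})\|_q+\|v(Z_{>i})-v'(Z'_{>i})\|_q+\|Z_i-Z_i'\|_q\le Ck^{-\nu}.
\end{equation}
Here the bound on the third term follows from the first two and (\ref{block}). Fix one representative $\theta'$ of each class.

\emph{Step 2: a net for one design.} We use the coordinates $\xi=(Z_1,\ldots,Z_k,\epsilon_{k+1},\ldots,\epsilon_N)$ and write $Z=\Psi_\theta(\xi)$. The density of $\xi$ with respect to $\gamma$ is
\[
p_\theta(\xi)=\prod_{i\le k}\varphi(\xi_i;m(Z_{>i}),v(Z_{>i}))/\varphi(\xi_i;0,1).
\]
We check the conditions of Lemma \ref{lem:entropy} with $d=4$ for the functions $F=f\circ\Psi_\theta$, $f\in\mathcal F$. For $j\le k$ we have $|\partial_jF|\le Cj^{-\rho}$. For $j>k$, use (\ref{renew}) and split the sum at $i=j/2$ to get
\[
\|\partial_jF\|_q\le C\sum_{k<i\le j}i^{-\rho}\psi_{j-i}\le C(j^{-\rho}+k^{1-\rho}j^{-\nu})\le Ck^{1-\rho}/j .
\]
This proves (\ref{deriv}). Next, for $j\le k$, (\ref{loglip}) gives
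\[
|\partial_j\log p_\theta|\le C(1+\epsilon_j^2)+C\sum_{1\le i<j}\kappa_{j-i}(1+\epsilon_i^2).
\]
By Young's convolution inequality, these coordinates contribute at most $C\sum_{i=1}^k(1+\epsilon_i^4)$ to $\Gamma(\log p_\theta)$. By Rosenthal's inequality, $E\{\sum_{i=1}^k(1+\epsilon_i^4)-5k\}_+$ decays faster than any power of $k$. For $j>k$, (\ref{loglip}) and (\ref{renew}) give
\[
\|\partial_j\log p_\theta\|_q\le C\sum_{i=1}^k\sum_{k<l\le j}\kappa_{l-i}\psi_{j-l}\le C\sum_{i=1}^k(j-i)^{-\nu}
\le C\min\{(j-k)^{1-\nu},k(j-k)^{-\nu}\}.
\]
As $1<\nu\le5/4$, the contribution $\Gamma_2$ of these coordinates satisfies $\|\Gamma_2\|_{q/2}\le Ck^{3-2\nu}$. Therefore
\[
E(\Gamma_2-k)_+\le k^{1-q/2}E\Gamma_2^{q/2}\le Ck^{1-(\nu-1)q}\le Ck^{1-4\rho},
\]
which proves (\ref{score}). For each representative $\theta'$, choose one $f'\in\mathcal F$ from each set supplied by Lemma \ref{lem:entropy}. Let $\mathcal G$ consist of all these functions.

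\emph{Step 3: change of design.} Let $\xi$ be generated by $\theta$, and let $\theta'$ represent its class. Then
\[
\tilde Z:=\Psi_{\theta'}(\xi)=(Z_1,\ldots,Z_k,Z'_{k+1},Z'_{k+2},\ldots).
\]
By (\ref{close}) and the Lipschitz property of $m'$, we have $\|m(Z_{>i})-m'(\tilde Z_{>i})\|_q\le Ck^{-\nu}$ for $i\le k$. The same holds for the variances. These differences are independent of $\epsilon_i$, so (\ref{loglip}) yields $\|\log(p_\theta/p_{\theta'})(\xi)\|_q\le Ck^{1-\nu}$. By Markov's inequality, $p_\theta(\xi)>2p_{\theta'}(\xi)$ has probability at most $Ck^{-4\rho}$.

Let $f'$ be the function chosen for the set containing $f$ under $\theta'$. Then
\[
E(f-f')^4(\tilde Z)\le2\int\{(f-f')\circ\Psi_{\theta'}\}^4p_{\theta'}\,d\gamma+Ck^{-4\rho}\le Ck^{-4\rho}.
\]
Finally, replacing $\tilde Z$ by $Z$ changes $f-f'$ in $L^4$ by at most
\[
C\sum_{j>k}j^{-\rho}\|Z_j-Z_j'\|_4\le C(k^{1-\rho-\nu}+e^{-(\rho-1)k})\le Ck^{-\rho}.\qquad\Box
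\]

\noindent
\textbf{Proof of the upper bounds in Theorem \ref{thm:poly}:}
Take $k=\lfloor c\log n\rfloor$, with $c$ so small that the families $\mathcal G_m\subset\mathcal M$ and $\mathcal G_v\subset\mathcal V$ of Lemma \ref{lem:net} have at most $\exp(\sqrt{n_0})$ members. We evaluate their members on the first $\ell$ lags only, which changes them by $O(n^{-c})$ in $L^4$. Let $P_1$ and $P_2$ denote averages over $S_1$ and $S_2$, and define
\begin{eqnarray*}
\hat m&=&\arg\min_{f\in\mathcal G_m}\ \max_{f'\in\mathcal G_m}P_1\{(Y-f)(f'-f)^3-\tfrac12(f'-f)^4\},\\
\hat v&=&\arg\min_{f\in\mathcal G_v}P_2\{f^2-2f\,(Y-\hat m)^2\}.
\end{eqnarray*}
The second line is least squares on squared residuals. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ all these averages are within $n_0^{-1/5}$ of their expectations, taken given $S_1$ in the second line.

Let $f^*\in\mathcal G_m$ satisfy $\|f^*-m\|_4\le Ck^{-r}$. By H\"older's inequality, the population criterion at $f^*$ is at most $\sup_{t\ge0}(Ck^{-r}t^3-t^4/2)\le Ck^{-4r}$. At any $f$, the choice $f'=f^*$ shows that it is at least $t^4/2-Ck^{-r}t^3$, where $t=\|f-f^*\|_4$. Hence $\|\hat m-m\|_4\le Ck^{-r}$.

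The regression function of $(Y-\hat m)^2$ on $Z$ is $v+(m-\hat m)^2$. It is within $Ck^{-2r}$ of $v$ in $L^2$, and so within $C(k^{-s}+k^{-2r})$ of $\mathcal G_v$. It follows that $\|\hat v-v\|_2\le C(k^{-s}+k^{-2r})$. We evaluate $\hat m$ and $\hat v$ at the last block, which is independent of them. $\Box$

\subsection*{Lower bounds}
As in \citet{wang08} and \citet{shen20}, we use a random mean that looks like noise. Here it must be Lipschitz in a growing number of lags, and we give it exactly Gaussian marginals. We build it from the Poisson representation of max-stable fields \citep{dehaan84}. The induced partition is of the exponentially shifted kind used by \citet{miller13}.

From now on $k=\lceil\log n\rceil$ and $D=D_0k$, where $D_0$ is a large absolute constant. Sequences are restricted to their first $k$ entries. For $\alpha\in[0,\infty)^k$, put
\[
I_\alpha=\{j:\alpha_j\ge1\},\qquad \|u\|_\alpha=\sum_{j\in I_\alpha}\alpha_j|u_j|,\qquad
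\pi(\alpha)=\frac{(4D)^{|I_\alpha|}}{|I_\alpha|!\,\prod_{j\in I_\alpha}\alpha_j}.
\]
Thus $\pi(\alpha)$ is the volume of the ball $\|u\|_\alpha\le2D$ in $\mathbb R^{I_\alpha}$, and $\pi(0)=1$.

Let $(z_i,y_i)$ be the points of a Poisson process on $\mathbb R^{I_\alpha}\times\mathbb R$ with intensity $e^{-y}dz\,dy$, and attach independent uniform signs $\zeta_i$ to them. The score of point $i$ at $u\in\mathbb R^k$ is $y_i-\|u-z_i\|_\alpha$. The point with the largest score is the winner at $u$, and the gap is its lead over the second largest score. Define $Q$ by $P\{|\epsilon_0|>Q(y)\}=e^{-y}$ for $y\ge0$. Let $f_\alpha(u)$ be the sign of the winner times $Q(\mathrm{gap})$. Define $f_\alpha^\circ(u)$ in the same way, using only the points with $\|u-z_i\|_\alpha\le D$.

\begin{lemma}\label{lem:field}
The function $f_\alpha$ is almost surely $6$-Lipschitz for $\|\cdot\|_\alpha$. For each $u$, both $f_\alpha(u)$ and $f_\alpha^\circ(u)$ are $N(0,1)$, and they differ with probability at most $2^{k+1}e^{-D/2}$. The variable $f_\alpha^\circ(u)$ is independent of $\{f_\alpha^\circ(u'):\|u'-u\|_\alpha>2D\}$.
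\end{lemma}
\textbf{Proof:}
At a fixed $u$, the pairs (location, score) form a Poisson process with the product intensity $e^{-\|u-z\|_\alpha}dz\,e^{-y}dy$. With or without the restriction on locations, the scores thus have an intensity proportional to $e^{-y}$. The gap is therefore standard exponential, which gives the normal law.

The two leading points have locations with density proportional to $e^{-\|u-z\|_\alpha}$. Their distances from $u$ are gamma variables with shape $|I_\alpha|\le k$, so each exceeds $D$ with probability at most $2^ke^{-D/2}$. If neither does, then $f_\alpha(u)=f_\alpha^\circ(u)$. The independence statement holds because disjoint sets of locations are used.

Finally, the positive part of the lead of point $i$ over all other points is $2$-Lipschitz in $u$, and at most one of these functions is positive at any $u$. Also $Q(0)=0$, and $Q'\le\sqrt{\pi/2}$ by the bound on Mills' ratio. Hence $f_\alpha$ has Lipschitz constant at most $4\sqrt{\pi/2}<6$. $\Box$

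\begin{lemma}\label{lem:lower}
Assume (\ref{contr}) with $q=2$, and let $\delta=\delta_n>0$.

(a) Suppose that $\delta\log n\to0$. If $n\pi(a/\delta)\to0$, then $\Rm\ge c\delta$. If $n\pi(b/\delta)\to0$, then $\Rv\ge c\delta$, even when $m=0$ is known.

(b) Suppose that $\delta\log^2n\to0$. Let $\alpha=a/\sqrt\delta$ and $0\le\beta_j\le\min(\alpha_j/k,b_j/\delta)$. If $n\pi(\alpha)\{k+n\pi(\beta)\}\to0$, then $\Rv\ge c\delta$.
\end{lemma}
\textbf{Proof:}
We begin with (b). Take independent fields $f_\alpha$ and $f_\beta$. Let $f$ be $f_\alpha$ truncated to $[-\sqrt D,\sqrt D]$. Let $g$ and $g^\circ$ be $f_\beta$ and $f_\beta^\circ$ truncated to $[-1,1]$. For a small constant $c_0>0$, set
\begin{equation}\label{prior}
m=\sqrt{c_0\delta(2+g)}\;f,\qquad v=\tfrac32-c_0\delta g .
\end{equation}
By Lemma \ref{lem:field},
\[
|m(u)-m(u')|\le\sqrt{c_0\delta}\,\{6\sqrt3\,\|u-u'\|_\alpha+3\sqrt D\,\|u-u'\|_\beta\}\le d_m(u,u').
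\]
Also $m^2\le3c_0\delta D\le1$. Thus $m\in\mathcal M$, and similarly $v\in\mathcal V$. We show that under this prior every forecast has an error of at least $c_0\delta/2$ with probability bounded away from zero.

These models have memory $k$. Apply Lemma \ref{lem:couple} with the coefficients truncated after lag $k$, with gap and block length $n$, and with $h=\lfloor\sqrt{n/2}\rfloor$. At a cost of $o(1)$ in total variation, we may then start the recursion at time $1-n$ from $k$ independent $N(0,1)$ values. Let $U_t=(Y_{t-1},\ldots,Y_{t-k})$ for $1-n\le t\le n+1$.

Given the fields, the Kullback--Leibler divergence of the law of $U_{n+1}$ from $N(0,3/2)^{\otimes k}$ is at most $Ck\delta D=o(1)$. Hence
\begin{equation}\label{large}
P\{|g(U_{n+1})|\ge1/2\}\to P(|\epsilon_0|\ge1/2)>0.6 .
\end{equation}
By (\ref{dens}), given the fields, each $U_t$ has a density at most $C^k$ times a fixed probability density, with $C$ absolute. So the probability that $(f,g)\ne(f_\alpha^\circ,g^\circ)$ at some $U_t$ is at most
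\[
(2n+1)C^k(2^{k+2}+2)e^{-D/2},
\]
which tends to zero if $D_0$ is large. We may therefore generate both the series and the target from (\ref{prior}) with $(f_\alpha^\circ,g^\circ)$ in place of $(f,g)$. Relation (\ref{large}) remains valid for $g^\circ$. Given the fields, the transition densities are still at most $1$.

Reveal to the forecaster the whole path and the Poisson points of $f_\beta$, but not their signs. Let $i$ be the winner for $f_\beta^\circ$ at $U_{n+1}$, and let $\mathcal T$ be the set of times $t\le n$ at which $i$ also wins at $U_t$. Call the path separated if $\|U_t-U_{t'}\|_\alpha>2D$ for all $t\in\mathcal T$ and all $t'\le n$ with $t'\ne t$. Apart from the initial density, the likelihood of a fixed path given $g^\circ$ is
\[
E\prod_{t=1-n}^n\varphi\Big(Y_t;\ \sqrt{c_0\delta\{2+g^\circ(U_t)\}}\,f_\alpha^\circ(U_t),\ \tfrac32-c_0\delta g^\circ(U_t)\Big),
\]
where the expectation is over $f_\alpha^\circ$ only.

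For a separated path, the variables $f_\alpha^\circ(U_t)$ with $t\in\mathcal T$ are independent $N(0,1)$, and independent of the values at all other times. Integrating them out turns each factor with $t\in\mathcal T$ into $\varphi(Y_t;0,3/2+2c_0\delta)$. The remaining factors do not involve $\zeta_i$. So $\zeta_i$ has a uniform posterior law, and the target takes the two values $3/2\pm c_0\delta|g^\circ(U_{n+1})|$ with equal probabilities. By (\ref{large}), it remains to show that the path is separated with probability tending to one.

If it is not separated, there are $t\ne t'$, both at most $n$, such that
\[
\|U_t-U_{t'}\|_\alpha\le2D\qquad\mbox{and}\qquad\|U_t-U_{n+1}\|_\beta\le2D .
\]
Reveal the coordinates $Y_{t-j}-Y_{t'-j}$ of $U_t-U_{t'}$ in time order. Each has a conditional density at most $1$ given the earlier ones, even if the two windows overlap. So the first event has probability at most $\pi(\alpha)$. If $t,t'\le n+1-k$, the second event has conditional probability at most $\pi(\beta)$ given the series up to time $n-k$. There are $O(nk)$ other pairs. The total probability is thus at most $Cn\pi(\alpha)\{k+n\pi(\beta)\}=o(1)$, which proves (b).

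For (a), take either $\beta=a/\delta$, $m=c_0\delta g$, $v=3/2$, or $\beta=b/\delta$, $m=0$, $v=3/2-c_0\delta g$. The same reductions apply, the divergence now being at most $Ck\delta^2$. The set $\mathcal T$ is empty with probability at least $1-2n\pi(\beta)$. In that case the likelihood does not involve $\zeta_i$, and we conclude as before. $\Box$

\medskip\noindent
\textbf{Proof of the lower bounds in Theorem \ref{thm:geo}:}
Let $\delta=e^{-L}$ with $L\asymp\sqrt{\log n}$. Each index set used below has $O(\sqrt{\log n})$ elements. Up to errors $O(\sqrt{\log n}\log\log n)$, the quantities $-\log\pi(a/\delta)$ and $-\log\pi(b/\delta)$ therefore equal $L^2/(2\lambda)$ and $L^2/(2\mu)$. For a large $C$, Lemma \ref{lem:lower}(a) applies with $L=\sqrt{2\lambda\log n}+C\log\log n$ for the mean, and with $L=\sqrt{2\mu\log n}+C\log\log n$ for the variance.

It remains to treat $\mu>(3+\sqrt5)\lambda$. Take $\alpha=a/\sqrt\delta$ and $\beta_j=\min(\alpha_j/k,b_j/\delta)$. By (\ref{area}) with $y=L/2$, up to errors of the same order,
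\[
-\log\pi(\alpha)=\frac{L^2}{8\lambda},\qquad -\log\pi(\beta)=\frac{L^2}{2\mu}-\frac{L^2}{8(\mu-\lambda)} .
\]
Let $L=\sqrt{\chi_*\log n}+C\log\log n$ with $C$ large. Then $n^2\pi(\alpha)\pi(\beta)\to0$ by (\ref{chistar}), and $nk\pi(\alpha)\to0$ because $\chi_*>8\lambda$. Apply Lemma \ref{lem:lower}(b). $\Box$

\medskip\noindent
\textbf{Proof of the lower bounds in Theorem \ref{thm:poly}:}
If $\alpha_j\ge4e^4D_0$ for all $j\le k$, then $k!\ge(k/e)^k$ gives $\pi(\alpha)\le e^{-3k}\le n^{-3}$. So for a small $c$, Lemma \ref{lem:lower}(a) applies with $\delta=ck^{-r}$ for the mean and with $\delta=ck^{-s}$ for the variance. Lemma \ref{lem:lower}(b) applies with $\delta=ck^{-2r}$ and $\beta=0$; here $\delta\log^2n\to0$ because $r>1$. $\Box$

\medskip\noindent
\textbf{Proof of Corollary \ref{cor}:}
For the lower bounds, apply Lemma \ref{lem:lower}(b) with $\beta=0$. Take $\log(1/\delta)=4\sqrt{\lambda\log n}+C\log\log n$ in the first case and $\delta=c(\log n)^{-2r}$ in the second.

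For the upper bounds, enlarge the model by taking $b_j=ce^{-\mu j}$ or $b_j=cj^{-2r}$, with $c$ small enough for (\ref{contr}). In the first case use Theorem \ref{thm:geo} and note that $\chi\to16\lambda$ as $\mu\to\infty$. In the second case use Theorem \ref{thm:poly}. $\Box$

\end{document}
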